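# Switching Bandits at the Known-Change-Point Rate against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A K-armed bandit learner that is told where a comparator changes arms can restart at those rounds. Its regret is then of order $\sum_i\sqrt{KT_i}$, where $T_1,\dots,T_M$ are the segment lengths. We show that this rate is attainable, up to a factor $\sqrt{\log T}$, with no knowledge of the segments and no stationarity of the rewards. The guarantee holds for every reward table fixed in advance, with high probability, for all comparators at once. It implies the $O(\sqrt{MKT\log T})$ bound of Monitored-UCB without that result's assumptions. When the segments are uneven, it can be polynomially smaller than any bound that counts only switches.

## BACKGROUND

Cao, Wen and Kveton [1] study K arms over T rounds, with reward distributions that are constant on each of M segments. Their Monitored-UCB algorithm (M-UCB) has regret $O(\sqrt{MKT\log T})$. Their Theorem 6.1 requires long segments and large changes, and the tuning uses M and a lower bound on the size of the changes.

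Later work relaxed these requirements for stochastic rewards. Randomly scheduled exploration gives regret $\tilde O(\sqrt{MKT})$ without detectability conditions or knowledge of M [2, 3]. It suffices to count changes of the best arm [4, 5]. Suk and Kpotufe [5] obtain $\tilde O(\sum_i\sqrt{KT_i})$ for the phases between significant shifts. All these results need each segment to have an arm that stays close to the best arm of each round.

For arbitrary rewards, EXP3.S attains $O(\sqrt{MKT\log(KT)})$ when M is known [6]. Marinov and Zimmert [7] show that this rate cannot hold for all M against an adversary that reacts to the learner. For an oblivious adversary, following partial progress by Qian and Wei [8], Zhang [9] recently proved expected regret $O(\sqrt{MKT}\log^4T)$ for all M. That is the closest earlier result.

These adversarial bounds treat a brief burst of switches as if it were spread over the whole horizon. With full information, one avoids this loss by keeping the regret on every interval J at $\tilde O(\sqrt{|J|})$. Daniely, Gonen and Shalev-Shwartz [10] give such an algorithm, and they prove that none exists under bandit feedback. A bandit bound in terms of segment lengths therefore cannot be proved one segment at a time. We know of no earlier bound of this kind for arbitrary rewards.

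## SUMMARY

We describe an algorithm, Self-Financed Monitoring (SFM), whose inputs are K, T and a confidence level δ. With probability at least $1-\delta$, its regret against every comparator is

$$O\Big(\sum_{i=1}^M\min\big\{T_i,\ \sqrt{KT_i\log(T/\delta)}\big\}\Big).$$

Since $\sum_i\sqrt{T_i}\le\sqrt{MT}$, the resulting bound on expected regret compares with earlier ones as follows.

| Method | Rewards | Needs M | Expected regret |
|---|---|---|---|
| M-UCB [1] | piecewise stationary, detectable changes | yes | $\sqrt{MKT\log T}$ |
| EXP3.S [6] | arbitrary | yes | $\sqrt{MKT\log(KT)}$ |
| Suk–Kpotufe [5] | stochastic, significant phases | no | $\sum_i\sqrt{KT_i}\cdot\mathrm{polylog}$ |
| Zhang [9] | arbitrary, oblivious | no | $\sqrt{MKT}\log^4T$ |
| **SFM** | **arbitrary, oblivious** | **no** | $\sum_i\sqrt{KT_i\log T}$ |

For every list of segment lengths, the guarantee is optimal up to a factor $O(\sqrt{\log T})$, even among learners that know the change points.

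## DETAILED DESCRIPTION

### Overview

SFM runs a standard bandit learner together with a monitor. At random times the monitor starts watching an arm. It keeps watching until that arm has lost a small credit relative to the standard learner. The monitor also bets on watched arms, and its winnings are recorded as *cash*.

Cash has two uses. Cash earned in a dyadic interval raises the exploration rate for the rest of that interval, so one discovery leads the monitor to nearby ones. A large total raises an alarm, after which the algorithm restarts at half the time scale. In both cases the cash already earned covers the added cost.

Several ingredients are borrowed.

- Separating learning rounds from test rounds, and letting the gains of the tests pay for a faster learner, are ideas of Zhang [9].
- The betting rule combines the Prod update [11], fixed share [12] and multi-scale normalization [13].
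- The watching rule is related to play-the-winner sampling. Its analysis uses classical ladder points of a walk.

The main new ingredients are the local reinvestment of cash and its analysis in Lemma 5.

### Term Examples

A "reward table" is an array $X_{k,t}\in[0,1]$, for $K\ge2$ arms and $T\ge2$ rounds, fixed before play. In round t the learner selects $A_t$ and sees only $X_{A_t,t}$. A random table that is independent of the learner's randomness is handled by conditioning on it. This includes the model of [1].

A "comparator" u is a partition of the rounds into intervals, called segments, with one arm assigned to each. The segment lengths are $T_1,\dots,T_M$, and $u_t$ is the arm assigned to round t.

The "regret" against u is $R(u)=\sum_{t=1}^T(X_{u_t,t}-X_{A_t,t})$.

### Implementation Example

#### Blocks and Scales

The algorithm rounds T up to a power of two. Until the last step of the proof we assume that T is one. Logarithms are natural. Put

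$$\Lambda=3\log(T/\delta),$$

and let $n_0$ be the least power of two that is at least $K\Lambda$. If $T\le n_0$, the algorithm plays arbitrarily. Otherwise $T\ge2K\Lambda$, which forces $T\ge64$ and $\Lambda\ge12$.

A *block* is a dyadic subinterval of $\{1,\dots,T\}$ of length at least $n_0$. There are at most $\log_2T\le\Lambda$ block lengths. For a block J, define

$$F_J=\sqrt{K\Lambda|J|},\qquad f_J=F_J/K.$$

Then $f_J\ge\Lambda$ and $F_J\le|J|=Kf_J^2/\Lambda$. If $|J|=n_0$, then also $|J|\le\sqrt2F_J$.

#### Sequential Change Point Detection

Algorithm 1 runs on a block I, starting in some round $s\in I$, with fresh randomness. It produces cash $\lambda_t\ge0$ in each round. We write $\lambda(V)=\sum_{t\in V}\lambda_t$. For blocks $J\subseteq I$, set

$$\gamma_J=\frac1{80}\Big(\frac1{f_J}+\frac{\Lambda}{f_I}\Big).$$

**Algorithm 1: Monitor(I)**

Start Exp3.P [6] with horizon $|I|$ and failure probability $e^{-\Lambda}$, tuned as in [14]. For every arm k and every rate $\eta\in\{1/2,1/4,\dots,1/T\}$, set the credit $c_k=0$ and the weight $x_{k,\eta}=T^{-3}$. For $t=s,\dots,\max I$:

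1. Exp3.P proposes an arm $b_t$.
2. For each block J with $t\in J\subseteq I$, toss a coin with success probability $\gamma_J$. Toss an additional *background* coin with success probability $\gamma_I$. Call J *hot* if $\lambda(J\cap[s,t-1])\ge f_J$. Set $L_t=1$, a *launch*, if the background coin or the coin of a hot block succeeds. Otherwise set $L_t=0$.
3. Call arm k *open* if $c_k+L_t>0$, and let $o_{k,t}$ be the indicator of this. Put $p_{k,t}=\sum_\eta x_{k,\eta}$.
4. Independently draw a uniform arm $k_t$ and one of three equally likely modes.
   - *Base:* play $b_t$.
   - *Watch:* play $k_t$ if it is open, and $b_t$ otherwise.
   - *Bet:* play each k with probability $o_{k,t}p_{k,t}$, and $b_t$ with the remaining probability.
5. Give Exp3.P the reward $\mathbf 1\{\text{base}\}X_{b_t,t}$. Define
$$Y_{k,t}=\mathbf 1\{k_t=k\}\big(\mathbf 1\{\text{watch}\}X_{k,t}-\mathbf 1\{\text{base}\}X_{b_t,t}\big).$$
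If $k_t$ is open, set $c_{k_t}\leftarrow\max\{0,\ c_{k_t}+L_t+Y_{k_t,t}\}$.
6. Put $\tilde x_{k,\eta}=x_{k,\eta}(1+\eta\,o_{k,t}Y_{k,t})$. Let $\lambda_t$ be the least $\lambda\ge0$ with $\sum_{k,\eta}\tilde x_{k,\eta}e^{-\eta\lambda}\le1/2$. Set
$$x_{k,\eta}\leftarrow\tilde x_{k,\eta}e^{-\eta\lambda_t}+T^{-3}.$$
7. If $\lambda([s,t])\ge160f_I$, raise an alarm and stop.

The products $o_{k,t}Y_{k,t}$ are observable. The weights always sum to at most 1, so step 4 is well defined. The monitor keeps $O(K\log T)$ numbers and solves at most one monotone scalar equation per round.

#### SFM Algorithm

**Algorithm 2: SFM(I)**

1. If $|I|=n_0$, play arbitrarily until I ends, and return.
2. Run Monitor(I) from the current round.
3. If it raises an alarm, call SFM, in time order, on each half of I that still has unplayed rounds.

The full algorithm is $\mathrm{SFM}(\{1,\dots,T\})$. Each block is called at most once.

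#### Regret Bound

**Theorem 1.** *There is a universal constant C with the following property. For every reward table and every $\delta\in(0,1)$, with probability at least $1-\delta$, SFM satisfies*

$$R(u)\le C\sum_{i=1}^M\min\big\{T_i,\ \sqrt{KT_i\log(T/\delta)}\big\}$$

*simultaneously for all comparators u.*

For stochastic rewards with means $\mu_{k,t}$, let $\mu_t^*=\max_k\mu_{k,t}$. The regret studied in [1] is $\mathcal R(T)=\sum_t\mu_t^*-\mathbb E\sum_tX_{A_t,t}$.

**Corollary 1.1.** *Take $\delta=1/T$. For any means and any fixed comparator u,*

$$\mathcal R(T)\le\sum_{t=1}^T(\mu_t^*-\mu_{u_t,t})+C\sum_{i=1}^M\sqrt{2KT_i\log T}+1.$$

*In particular, on any piecewise-stationary bandit with M segments,*

$$\mathcal R(T)=O\Big(\sum_i\sqrt{KT_i\log T}\Big)=O\big(\sqrt{MKT\log T}\big).$$

*Proof.* Condition on the table and apply Theorem 1. The failure event contributes at most $\delta T=1$ to $\mathbb E R(u)$. For the second statement, let u use a best arm of each stationary segment. ∎

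**Remark 1 (comparison with M-UCB).** In the notation of [1], Assumption 6.1(b) forces $w\ge4\log(2KT^2)$. Terms (b) and (c) of Theorem 6.1 therefore total at least
$$\gamma T+(M-1)K\log T/\gamma\ \ge\ 2\sqrt{(M-1)KT\log T}.$$
So for $M\ge2$, Corollary 1.1 is at least as strong, up to a constant, under every admissible tuning of M-UCB.

**Remark 2 (a polynomial improvement).** Let $K=2$ and $T=m^3$. Take m consecutive segments of length m, with rewards alternating between $(1,0)$ and $(0,1)$, and one long segment with rewards $(1,0)$. Let u follow the better arm. Theorem 1 gives expected regret $O(\sqrt{T\log T})$.

A guarantee of order $\sqrt{MT}$ gives only order $T^{2/3}$ against u, whichever comparator it is applied to. A comparator with at most $m/4$ switches is constant on $\Omega(m)$ disjoint pairs of adjacent short segments, so it loses $\Omega(m^2)$ to u. A comparator with more switches has $\sqrt{MT}\ge m^2/2$.

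**Remark 3 (optimality).** By [6, Theorem 5.1], for every n there is a distribution on n-round tables under which every learner has expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ against the best arm. Concatenate independent such tables of lengths $T_1,\dots,T_M$. Every learner, even one told the lengths, then has expected regret at least $\frac1{20}\sum_i\min\{T_i,\sqrt{KT_i}\}$ on some table.

#### Proof of the Regret Bound

Fix a comparator u, and put $\varphi(n)=\min\{n,\sqrt{K\Lambda n}\}$. If $T\le n_0$, then $T_i\le\sqrt2\varphi(T_i)$ for all i, so $R(u)\le\sqrt2\sum_i\varphi(T_i)$. Assume from now on that $T>n_0$.

Build a tree $\mathcal T$ of blocks. Start from $\{1,\dots,T\}$, and split a block into halves whenever it is longer than $n_0$ and is not contained in a segment. Call a leaf *pure* if it lies in a segment, and *mixed* otherwise. Mixed leaves have length $n_0$. For an interval W, put

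$$P(W)=\sum_{J\in\mathcal T,\ J\subseteq W}F_J,\qquad P=P(\{1,\dots,T\}).$$

**Lemma 1.** $P\le31\sum_i\varphi(T_i)$.

*Proof.* Splitting J increases the sum of F over the leaves by $(\sqrt2-1)F_J$. Hence P is at most $2+\sqrt2$ times the sum over the leaves.

Segment i contains at most two leaves of each length, and none unless $T_i\ge n_0$. Its pure leaves therefore contribute at most $2\varphi(T_i)/(1-2^{-1/2})\le7\varphi(T_i)$.

A mixed leaf contributes at most its length. Segment i meets at most two mixed leaves, in at most $\min\{T_i,4K\Lambda\}\le2\varphi(T_i)$ rounds. Finally, $9(2+\sqrt2)<31$. ∎

Lemmas 2–5 concern one call of Monitor(I). We condition on the history before its starting round s. We also let the monitor continue to the end of I, ignoring the alarm. The actual call is an initial part of this continued run.

Fix $W=[s,n]\subseteq I$, and define

$$g_{k,t}=X_{k,t}-X_{b_t,t},\qquad g_u(V)=\sum_{t\in V}g_{u_t,t}.$$

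Let $\mathbb E_t$ denote expectation given the earlier rounds, the proposal $b_t$, and the coins of round t. These determine $o_{k,t}$ and $p_{k,t}$. Moreover,

$$|Y_{k,t}|\le1,\qquad \mathbb E_tY_{k,t}=\frac{g_{k,t}}{3K},\qquad \mathbb E_tY_{k,t}^2\le\frac1K.\tag{1}$$

We use one concentration inequality. Let $Z_t\in[-1,1]$ be adapted to a filtration, with conditional means $m_t$ and conditional second moments $v_t$. For fixed $\theta\in(0,1]$ and a fixed range of t, with probability at least $1-e^{-\Lambda}$,

$$\sum Z_t\le\sum m_t+\theta\sum v_t+\Lambda/\theta.\tag{2}$$

Indeed, since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum(\theta Z_t-\theta m_t-\theta^2v_t)$ is a supermartingale, and Markov's inequality applies.

**Lemma 2 (credits and weights).** *The following hold on every run.*

*(i)* $\sum_{t\in W}\sum_ko_{k,t}Y_{k,t}\ge-2\sum_{t\in W}L_t$.

*(ii)* $\sum_{t\in W}\sum_ko_{k,t}p_{k,t}Y_{k,t}\ge\lambda(W)/2-1$.

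*(iii) If arm k is open throughout an interval $V\subseteq W$, then for every rate η,*
$$\lambda(V)\ge\sum_{t\in V}Y_{k,t}-\eta\sum_{t\in V}Y_{k,t}^2-\Lambda/\eta.$$

*Proof.* (i) The final total credit is nonnegative. It equals the left side, plus the number of launches, plus the amounts added by truncation at zero. Each truncation adds at most 1. An arm with zero credit must receive a launch before it can be truncated, so there are no more truncations than launches.

(ii) Consider $\Phi=\sum_{k,\eta}x_{k,\eta}/\eta\ge0$. Passing from x to $\tilde x$ changes Φ by $\sum_ko_{k,t}p_{k,t}Y_{k,t}$. Multiplication by $e^{-\eta\lambda_t}$ then removes

$$\sum_{k,\eta}\tilde x_{k,\eta}e^{-\eta\lambda_t}\,\frac{e^{\eta\lambda_t}-1}{\eta}\ \ge\ \lambda_t\sum_{k,\eta}\tilde x_{k,\eta}e^{-\eta\lambda_t}=\frac{\lambda_t}2.$$

The initial weights and all additions of $T^{-3}$ contribute at most $(T+1)\cdot2KT\cdot T^{-3}\le1$ to Φ.

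(iii) The weight $x_{k,\eta}$ is at least $T^{-3}\ge e^{-\Lambda}$ at the start of V, and at most 1 at its end. Hence $\sum_{V}\log(1+\eta Y_{k,t})-\eta\lambda(V)\le\Lambda$. Now use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. ∎

**Lemma 3 (monitoring pays for itself).** *With probability at least $1-2e^{-\Lambda}$,*

$$\sum_{t\in W}(X_{A_t,t}-X_{b_t,t})\ge\frac K4\lambda(W)-7F_I.$$

*Proof.* For every block $J\subseteq I$,

$$\gamma_J|J|=\frac{Kf_J}{80}\Big(\frac1\Lambda+\frac{f_J}{f_I}\Big).$$

Blocks of one length are disjoint, so those that are hot at some time in W have $\sum f_J\le\lambda(W)$. The factor in parentheses sums to at most 5 over the lengths. Including the background coin, the launch probabilities, each conditional on the earlier rounds, therefore sum to at most $K\lambda(W)/16+F_I/40$. Applying (2) to $L_t$ with $\theta=1$ gives

$$\sum_WL_t\le K\lambda(W)/8+F_I/20+\Lambda.\tag{3}$$

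Next put $Q_t=\sum_ko_{k,t}(1+Kp_{k,t})Y_{k,t}$. By step 4 and (1),

$$\mathbb E_t(X_{A_t,t}-X_{b_t,t})=\sum_ko_{k,t}\Big(\frac1{3K}+\frac{p_{k,t}}3\Big)g_{k,t}=\mathbb E_tQ_t.$$

At most one $Y_{k,t}$ is nonzero. Hence $|Q_t|\le K+1$ and $\mathbb E_tQ_t^2\le\frac1K\sum_k(1+Kp_{k,t})^2\le K+3$.

Thus $Z_t=(Q_t-X_{A_t,t}+X_{b_t,t})/(2K)$ lies in $[-1,1]$, has conditional mean zero, and has conditional second moment at most $3/(2K)$. Applying (2) with $\theta=\Lambda/f_I$ gives $\sum_WZ_t\le2.5f_I$.

The sum in the statement is therefore at least $\sum_WQ_t-5F_I$. By Lemma 2(i), Lemma 2(ii) and (3),

$$\sum_WQ_t\ge\frac K4\lambda(W)-\frac{F_I}{10}-2\Lambda-K\ge\frac K4\lambda(W)-2F_I.\qquad∎$$

**Lemma 4 (the base learner).** *For a fixed arm k, with probability at least $1-2e^{-\Lambda}$, we have $\sum_Wg_{k,t}\le21F_I$.*

*Proof.* On any N-round table, Exp3.P tuned for N and $\delta'$ has regret at most $5.15\sqrt{NK\log(K/\delta')}$ against the best arm, with probability at least $1-\delta'$ [14, Section 3.2].

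Condition on the modes. Apply this result to the table $\mathbf 1\{\text{base}\}X_{k,t}$ on W, extended by zeros to $|I|$ rounds. Since $\log K\le\Lambda/3$, it gives $\sum_W\mathbf 1\{\text{base}\}g_{k,t}\le6F_I$.

Now apply (2) to $Z_t=\frac12(1-3\cdot\mathbf 1\{\text{base}\})g_{k,t}$, which has conditional mean zero, with $\theta=\sqrt{\Lambda/|I|}$. This yields
$$\sum_Wg_{k,t}\le18F_I+4\sqrt{\Lambda|I|}\le21F_I.\qquad∎$$

The next lemma shows that the monitor turns the comparator's advantage into cash, losing only $O(F_J)$ for each node J of the tree.

**Lemma 5 (advantage becomes cash).** *Suppose $I\in\mathcal T$. With probability at least $1-Te^{-\Lambda}$,*

$$g_u(W)\le3K\lambda(W)+507P(W)+4509F_I.$$

*Proof.* Let $\mathcal T_W$ consist of the nodes of $\mathcal T$ that lie in I and meet W. At most two of each length are not contained in W. Hence

$$\sum_{J\in\mathcal T_W}f_J\le P(W)/K+7f_I.\tag{4}$$

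Let $J\in\mathcal T_W$ be a pure leaf with comparator arm k. Apply (2) to $-Y_{k,t}$ with $\theta=\Lambda/f_J$, and to $Y_{k,t}^2$ with $\theta=1$. By (1), outside an event of probability $2e^{-\Lambda}$,

$$\sum_{J\cap W}Y_{k,t}\ge\frac{g_u(J\cap W)}{3K}-2f_J,\qquad\sum_{J\cap W}Y_{k,t}^2\le\frac{3f_J^2}\Lambda.\tag{5}$$

Working upward from the leaves, we construct sets $S_J\subseteq J\cap W$. Whenever (5) holds for all pure leaves, they will have the following property:

$$\text{if } r\in S_J \text{ and } L_r=1,\text{ then }\ \lambda(J\cap[r,n])\ge|S_J\cap[r,n]|.\tag{6}$$

Nodes that miss W receive the empty set.

*Step 1: leaves.* Let J be a pure leaf with arm k, and write $J\cap W=[a,z]$. Put $H_r=\sum_{t=r}^zY_{k,t}$, with $H_{z+1}=0$. For each integer j with $\lceil6f_J\rceil<j\le H_a$, let $r_j$ be the last r with $H_r\ge j$. Let $S_J$ be the set of these rounds.

The increments are at most 1, so $r_j$ is strictly decreasing in j. Thus $|S_J\cap[r_j,n]|=j-\lceil6f_J\rceil$.

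For $t\in[r_j,z]$, the partial sum $\sum_{v=r_j}^tY_{k,v}=H_{r_j}-H_{t+1}$ is positive. In particular $k_{r_j}=k$. If $L_{r_j}=1$, then arm k is open in round $r_j$. By induction, its credit after each round $t\in[r_j,z]$ is at least this partial sum. So k is open throughout $[r_j,z]$, whatever other launches occur.

Choose the rate $\eta\in(\Lambda/(4f_J),\Lambda/(2f_J)]$. It belongs to the grid because $4/T\le\Lambda/f_J\le1$. Lemma 2(iii) and (5) give
$$\lambda([r_j,z])\ge j-1.5f_J-4f_J,$$
which proves (6). Also $|S_J|\ge H_a-6f_J-2$, so (5) gives

$$|S_J|\ge\frac{g_u(J\cap W)}{3K}-9f_J.\tag{7}$$

For a mixed leaf, take $S_J=\emptyset$. Then (6) is vacuous, and (7) holds because $|J|\le\sqrt2F_J$.

*Step 2: internal nodes.* Let J have left half $J^-$ and right half $J^+$. Scan $S_{J^+}$ in time order. Let $D_J$ be the number of its rounds before the first one in which the coin of J succeeds, with $D_J=|S_{J^+}|$ if there is no success.

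Delete the last $\lceil f_J\rceil+D_J$ elements of $S_{J^-}$, or all of them if there are fewer. Let $S_J$ be the union of what remains with $S_{J^+}$.

For $r\in S_{J^+}$, property (6) is inherited. Now let r be a retained element of $S_{J^-}$ with $L_r=1$, and put $q=|S_{J^-}\cap[r,n]|$. Then $q>f_J$. By induction, at least q cash is earned in $J^-$ from round r on, so J is hot throughout $J^+\cap W$.

The first success of J's coin on $S_{J^+}$, if there is one, is therefore a launch. By induction, at least $|S_{J^+}|-D_J$ cash is earned in $J^+\cap W$. This is trivially true when there is no success. Altogether,

$$\lambda(J\cap[r,n])\ge q+|S_{J^+}|-D_J\ge|S_J\cap[r,n]|,$$

which is (6).

*Step 3: the root.* Define $D_0$ in the same way from the background coin and the set $S_I$. By (6), $\lambda(W)\ge|S_I|-D_0$. Summing (7) over the leaves and subtracting the deletions gives

$$\lambda(W)\ge\frac{g_u(W)}{3K}-9\sum_{J\in\mathcal T_W}f_J-D,\tag{8}$$

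where D is the sum of $D_0$ and all the $D_J$.

*Step 4: the delays.* The table is fixed, and the feedback to Exp3.P does not depend on the coins. The whole array $(Y_{k,t})$ is therefore independent of the coins. Condition on this array, which determines the leaf sets.

Reveal the coins block by block, in increasing order of length, with the background coins last. The set $S_{J^+}$ is known before the coins of J are revealed, and $S_I$ is known before the background coins are revealed.

Conditionally, $D_J$ is thus dominated by an exponential variable with mean
$$1/\gamma_J\le80\min\{f_J,\ f_I/\Lambda\}.$$
Take $\theta=\Lambda/(160f_I)$, so that $\theta/\gamma_J\le1/2$. The conditional expectation of $e^{\theta D_J}$ is at most $(1-\theta/\gamma_J)^{-1}\le e^{160\theta f_J}$. The same holds for $D_0$, with $f_I$ in place of $f_J$.

Multiplying these bounds and applying Markov's inequality shows that, with probability at least $1-e^{-\Lambda}$,

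$$D\le160\sum_{J\in\mathcal T_W}f_J+320f_I.$$

Together with (4) and (8), this gives

$$\lambda(W)\ge\frac{g_u(W)}{3K}-\frac{169P(W)}K-1503f_I.$$

Multiplying by $3K$ proves the inequality. The total failure probability is at most $(2T/n_0+1)e^{-\Lambda}\le Te^{-\Lambda}$. ∎

**Proof of Theorem 1.** Every block longer than $n_0$ either lies in a segment or is an internal node of $\mathcal T$. Define the good event by requiring, for every call Monitor(I) and every endpoint n:

- the conclusion of Lemma 3;
- the conclusion of Lemma 4 for the comparator's arm, if I lies in a segment;
- the conclusion of Lemma 5, if I is an internal node.

There are at most $T\log_2T$ pairs $(I,n)$. The good event therefore fails with probability at most $T\log_2T\,(T+4)e^{-\Lambda}\le\delta$. We work on the good event.

*Blocks without a switch.* We claim that the regret during the whole call SFM(I) is at most $28F_I$ if I lies in a segment or has length $n_0$. For length $n_0$, this follows from $|I|\le\sqrt2F_I$.

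For a longer block, let W be the set of rounds played by Monitor(I). By Lemmas 3 and 4, the regret on W is at most $28F_I-K\lambda(W)/4$. If there is no alarm, the claim follows.

If there is an alarm, then $K\lambda(W)/4\ge40F_I$. By induction on the length, the two halves add at most $2\cdot28F_I/\sqrt2<40F_I$. This proves the claim, which covers every leaf of $\mathcal T$.

*Internal nodes.* Let I be an internal node that is called, and suppose Monitor(I) plays the rounds $W_I=[s,\tau]$. No alarm occurred before τ, so $\lambda([s,\tau-1])<160f_I$. Lemma 5, applied with $n=\tau-1$ when $\tau>s$, gives

$$g_u(W_I)\le507P(W_I)+4989F_I+1.$$

By Lemma 3, the regret on $W_I$ is at most $507P(W_I)+5000F_I$.

*Summation.* The intervals $W_I$ of the internal nodes and the calls on the leaves partition the rounds. The $W_I$ are disjoint, so $\sum_IP(W_I)\le P$. Hence $R(u)\le5507P$, and Lemma 1 gives $R(u)=O(\sum_i\varphi(T_i))$.

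*General horizons.* If T is not a power of two, extend the table by zeros and give u one more segment. Its length is less than T, and $\varphi(T)\le\sum_i\varphi(T_i)$ by subadditivity. The new value of Λ is at most $6\log(T/\delta)$. The stated inequality therefore holds for each fixed u, with a universal C and probability at least $1-\delta$.

*All comparators.* Let $B(u)$ be the right side of the inequality in Theorem 1. Choose $u^*$ to maximize $\sum_tX_{u_t,t}-B(u)$. This choice does not depend on the learner's randomness, so the fixed-comparator result applies to $u^*$. On its event, every u satisfies
$$R(u)-B(u)\le R(u^*)-B(u^*)\le0.\qquad∎$$

## CONCLUSION

Against an oblivious adversary, not knowing the change points costs at most a factor $O(\sqrt{\log T})$ in worst-case expected regret, for every list of segment lengths. Stationarity, spacing and detectability conditions are all unnecessary. Obliviousness cannot be dropped, by [7].

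We have not determined whether the remaining logarithmic factor is needed for this length-dependent bound. The constants in the proof are large and have not been optimized.

## References Cited

[1] Y. Cao, Z. Wen, B. Kveton. Change point detection in a multi-armed bandit recommendation system. US Patent 10,878,451 B2, 2020. See also Y. Cao, Z. Wen, B. Kveton, Y. Xie, AISTATS 2019.

[2] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT 2019.

[3] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT 2021.

[4] Y. Abbasi-Yadkori, A. György, N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. arXiv:2201.06532.

[5] J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. COLT 2022.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

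[7] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.

[8] J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.

[9] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[10] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML 2015.

[11] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[12] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[13] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC 2017.

[14] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning, 2012.
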